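\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\vspace{.3cm}\noindent{\it #1}}
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{.2cm}}

\title{Key Distillation under Leakage:\\ a Two-Sided Single-Copy Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jones and Masanes showed that a distribution $P_{ABE}$ yields secret key whenever one copy can be filtered to a secret-bit fraction above $1/2$. Their theorem comes with no converse and no rate. We give a single-copy condition, for every finite distribution, which has a converse up to a factor in the probability that the data escape leakage. Let Eve learn both honest letters with probability $1-p$, let $d\geq2$ be the size of Alice's alphabet, and let $\Gamma$ be a certain $d\times d$ matrix of Bhattacharyya ratios computed from one copy. A known criterion gives key if $p\max\Gamma>1$. We prove that no protocol, on any number of copies, gives key if $p(\|\Gamma\|+d-1)\leq1$. When $1<\max\Gamma<\infty$ this determines the critical $p$ within a factor $2(d-1)$. For infinitely many $d$, a factor $d^{1/16}/3$ is lost by the single-copy criterion even if it may group letters into arbitrary sets. It follows that bound information never survives a leakage probability of $1/2$ when one party is binary, whereas with ternary parties it can survive leakage probabilities arbitrarily close to one. We also show that a binary distribution with secret-bit fraction $\lambda>1/2$ has key rate at least $(2\lambda-1)^2/64$, which is optimal up to the constant, and that a binary distribution at variational distance less than $2/5$ from a secret bit is distillable.
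\end{abstract}

\section{Introduction}

Alice, Bob and an eavesdropper, Eve, receive independent samples from a known distribution $P_{ABE}$. Alice and Bob can talk over an authenticated channel to which Eve listens, and they want a secret key \cite{maurer,AC}. For which distributions can they obtain one at a positive rate?

Jones and Masanes \cite{JM} approached this question through a single copy of the distribution. They defined $\Lambda[P_{ABE}]$, the largest secret-bit fraction that local filtering can extract from one copy, and proved that $\Lambda>1/2$ implies a positive key rate. They left open whether the condition is necessary, and gave no bound on the rate. Holenstein \cite{Hol} had obtained a closely related condition.

Later work improved the sufficient side. Gohari, G\"unl\"u and Kramer \cite{GGK} gave a criterion which compares Eve's error exponent with that of the honest parties. Like the earlier criterion of Orlitsky and Wigderson \cite{OW}, it becomes necessary when applied to unboundedly many copies. One copy is not enough: Pauwels, Gisin and Renner \cite{PGR} used blocks of copies to distill distributions which had long been candidates for bound information, that is, for secret correlations which yield no key \cite{GW,RW}.

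Less is known about necessity. The key rate vanishes if Eve can simulate a variable which makes Alice and Bob independent \cite{MW}, or merely if her observation is less noisy than such a variable \cite{GA,GGK}. The second fact underlies the recent proof that bound information exists \cite{PGR}. A different criterion, based on $\Lambda$, is given in \cite{MWin}. These results do not say when the required certificate can be found. Converses matching a sufficient condition are known for particular families, among them erasure sources with a binary party \cite{MW,GGK} and, for a quantum Eve, several Bell-diagonal sources \cite{SBE,MS}.

Here we prove an approximate converse which holds for every finite distribution. The approximation is measured by leakage. Write $P^{[p]}$ for the distribution in which Eve, with probability $1-p$, is told the letters of both Alice and Bob. From one copy of $P$ we compute a symmetric non-negative matrix $\Gamma$, indexed by the $d$ letters of Alice, with largest entry $\max\Gamma$ and largest eigenvalue $\|\Gamma\|$.

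Our results are as follows. (a) The main one is
\begin{equation}\label{intro}
p\max\Gamma>1\quad\Longrightarrow\quad P^{[p]}\mbox{ is distillable}\quad\Longrightarrow\quad p\,(\|\Gamma\|+d-1)>1 .
\end{equation}
The first implication is an instance of the criterion of \cite{GGK}. The second is, to our knowledge, new. It assumes nothing about Eve's channel, and the loss does not depend on the alphabets of Bob or Eve. (b) For erasure sources with a strictly positive marginal, (\ref{intro}) locates the threshold within a factor $2(d-1)$. The explicit bounds of \cite{GGK} can differ by an unbounded factor already for $d=3$. (c) Bound information is destroyed by leakage with probability $1/2$ if one party is binary, but with ternary parties it can survive leakage probabilities arbitrarily close to one. (d) Neither $\max\Gamma$ nor $\|\Gamma\|$ can be given a better coefficient in (\ref{intro}), and a loss polynomial in $d$ remains when the single-copy criterion may use arbitrary sets of letters. (e) A binary distribution with secret-bit fraction $\lambda>1/2$ has rate at least $(2\lambda-1)^2/64$, and the order is optimal. Moreover, variational distance less than $2/5$ from a secret bit suffices for key. The constant in \cite{GGK}, where the best value is asked for, is $(3-\sqrt5)/8\approx0.095$; no constant above $\sqrt2-1\approx0.414$ is possible.

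Section \ref{secdef} fixes notation and introduces $\Gamma$. Section \ref{secmain} proves (a), Section \ref{seccons} derives (b) and (c), and Sections \ref{secsharp} and \ref{secrate} treat (d) and (e). The analysis of the distillation protocol and the longest example are in the appendices.

\section{Definitions and basic results}\label{secdef}

All alphabets are finite, and Alice's has $d\geq2$ letters. The honest parties can be interchanged, so Alice may be taken to have the smaller alphabet. We write $P$ for $P_{ABE}$, allow it to be un-normalized, and sum over $e$ when that argument is omitted. The matrix $P_e=P(\cdot,\cdot,e)$ is a {\it slice}. A non-negative matrix is a {\it product} if its rank is at most one. Weight on a pair $(a,b)$ is {\it exposed} if it belongs to symbols of Eve which occur with no other pair. For non-negative functions $\alpha,\beta$ on the honest alphabets put
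\[
P(\alpha,\beta,e)=\sum_{a,b}\alpha(a)\beta(b)P(a,b,e).
\]
A letter in place of a function stands for its indicator.

The key rate $K[P]$ is the supremum of the rates at which local operations and public communication produce a key whose variational distance from an ideal key tends to zero. The usual weaker definition gives the same number \cite{MW00}. We call $P$ {\it distillable} if $K[P]>0$. We use the standard bounds \cite{CK,maurer,AC,MW}
\begin{equation}\label{standard}
H(a|e)-H(a|b)\leq K[P]\leq I(a:b\downarrow e)\leq I(a:b),
\end{equation}
where entropies are in bits. The intrinsic information $I(a:b\downarrow e)$ is the infimum of $I(a:b|j)$ over channels $e\to j$. The infimum is attained \cite{CRW}, so it is zero exactly when Eve can process her symbol so that all slices become products. If it is positive, $P$ cannot be created by public discussion \cite{RW}; if in addition $K[P]=0$, then $P$ has {\it bound information}.

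\head{Definition 1 [Filters and the secret-bit fraction \cite{JM}].} A filter consists of non-negative functions $\alpha_0,\alpha_1$ for Alice and $\beta_0,\beta_1$ for Bob. It produces the binary distribution $P'(i,j,e)=P(\alpha_i,\beta_j,e)$, which we require to be non-zero. The secret-bit fraction of $P'$ is
\[
\lambda[P']=\frac{2\sum_e\min[P'(0,0,e),P'(1,1,e)]}{\sum_{i,j}P'(i,j)} ,
\]
and $\Lambda[P]$ is the supremum of $\lambda[P']$ over filters.

\vspace{.3cm}
After rescaling, a filter is a pair of local operations which succeed with positive probability. Hence $P$ is distillable whenever some filtered version of finitely many copies of $P$ is. Independent fair coins show that $\Lambda\geq1/2$.

\head{Definition 2 [Leakage].} For $0<p\leq1$, the distribution $P^{[p]}$ has the slices $pP_e$ and, in addition, exposed weight $(1-p)P(a,b)$ on every pair $(a,b)$.

\vspace{.3cm}
Alice and Bob are not told when a leak occurs, and their marginal does not depend on $p$. An Eve who knows $(a,b)$ can sample $e$ herself, so $K[P^{[p]}]$ is nondecreasing in $p$. The {\it critical value} $p_c$ is the infimum of those $p$ for which $P^{[p]}$ is distillable, when there are any. The quantity $\Lambda$ cannot locate a small critical value.

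\head{Lemma 1.} If $p\leq1/2$ then $\Lambda[P^{[p]}]=1/2$ for every $P$.

\head{Proof:} Given a filter, put $f=(\alpha_0-\alpha_1)/(\alpha_0+\alpha_1)$ and $g=(\beta_0-\beta_1)/(\beta_0+\beta_1)$. Take expectations under $P^{[p]}$ reweighted by $(\alpha_0+\alpha_1)(\beta_0+\beta_1)$ and normalized, and let $z$ be Eve's symbol. The outputs $00$ and $11$ have conditional probabilities $(1+fg\pm(f+g))/4$, so the filtered distribution satisfies
\[
2\lambda-1=\Ex[fg]-\Ex\big|\Ex[f+g\,|\,z]\big|\leq\Ex[fg]-(1-p)\Ex|f+g| .
\]
This is at most zero, because $fg\leq|f+g|/2$ on $[-1,1]^2$. \done

In particular $\Lambda>1/2$ is not necessary for key: a secret bit which leaks half of the time has $\Lambda=1/2$ and, by (\ref{standard}), positive rate. Replacing the minimum in $\lambda$ by a geometric mean gives a better test.

\head{Lemma 2.} A binary distribution $P'$ is distillable if
\begin{equation}\label{aff}
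\sum_e\sqrt{P'(0,0,e)P'(1,1,e)}>\sqrt{P'(0,1)P'(1,0)} .
\end{equation}

This is a form of the criterion of \cite{GGK}; a proof is included in Appendix \ref{appA}. It contains the theorem of \cite{JM}, since for normalized $P'$ the left side is at least $\lambda/2$ and the right side is at most $(1-\lambda)/2$. Our matrix records the outcome of this test when Alice keeps just two letters.

\head{Definition 3 [The matrix $\Gamma$].} For $a\neq a'$, let $\Gamma_{aa'}$ be the least $\gamma\geq0$ such that
\begin{equation}\label{gamma}
\sum_e\sqrt{P(a,\beta,e)P(a',\beta',e)}\leq\gamma\sqrt{P(a,\beta')P(a',\beta)}\qquad\mbox{for all }\beta,\beta'\geq0,
\end{equation}
and let $\Gamma_{aa'}=\infty$ if there is none. Put $\Gamma_{aa}=0$. The matrix $\Gamma$ is symmetric. Its largest eigenvalue is $\|\Gamma\|$, taken to be infinite if an entry is.

\vspace{.3cm}
The next lemma expresses each entry as the value of a convex program. Let $\mathcal E_{aa'}$ be the set of those $e$ for which rows $a$ and $a'$ of $P_e$ are both non-zero. Only these contribute to the left side of (\ref{gamma}).

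\head{Lemma 3.} For $0\leq\gamma<\infty$, we have $\Gamma_{aa'}\leq\gamma$ if and only if there are numbers $t_e>0$ such that, for every $b$,
\begin{equation}\label{dual}
\sum_{e\in\mathcal E_{aa'}}t_eP(a',b,e)\leq\gamma P(a,b),\qquad
\sum_{e\in\mathcal E_{aa'}}t_e^{-1}P(a,b,e)\leq\gamma P(a',b).
\end{equation}

\head{Proof:} The Cauchy--Schwarz inequality shows that (\ref{dual}) implies (\ref{gamma}). For the converse, let $C$ consist of the pairs of vectors $(u,v)$ such that, for some positive $(t_e)$,
\[
u\geq\sum_{e\in\mathcal E_{aa'}}t_eP(a',\cdot,e),\qquad v\geq\sum_{e\in\mathcal E_{aa'}}t_e^{-1}P(a,\cdot,e)
\]
componentwise. This set is convex because $t$ and $1/t$ are convex functions. It is closed because a bound on $(u,v)$ bounds every $t_e$ and $1/t_e$.

Suppose that $(\gamma P(a,\cdot),\gamma P(a',\cdot))\notin C$. Then a linear functional $(\beta',\beta)$ has an infimum on $C$ which strictly exceeds its value at this point. The functional is non-negative, since $C$ is closed under increasing coordinates. Minimizing over each $t_e$ separately gives
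\[
2\sum_e\sqrt{P(a,\beta,e)P(a',\beta',e)}>\gamma\,[P(a,\beta')+P(a',\beta)]\geq2\gamma\sqrt{P(a,\beta')P(a',\beta)},
\]
so (\ref{gamma}) fails. \done

\section{A two-sided condition for distillable secrecy}\label{secmain}

\head{Theorem 1.} Let $P$ be any finite distribution in which Alice has $d\geq2$ letters, and let $0<p\leq1$.
\begin{enumerate}
\item If $p\max\Gamma>1$, then $P^{[p]}$ is distillable.
\item If $p(\|\Gamma\|+d-1)\leq1$, then $P^{[p]}$ is not distillable. More precisely, let any protocol act on $N$ copies and give real outputs $x$ to Alice and $y$ to Bob, from finite sets. Conditioned on any public transcript of positive probability,
\begin{equation}\label{var}
\Ex\Var(x+y\,|\,z_1,\dots,z_N)\leq\Ex(x-y)^2,
\end{equation}
where $z_1,\dots,z_N$ are Eve's symbols.
\end{enumerate}

Since $\|\Gamma\|\leq(d-1)\max\Gamma$, for $1<\max\Gamma<\infty$ we obtain
\[
\max\Gamma\leq\frac1{p_c}\leq\|\Gamma\|+d-1\leq2(d-1)\max\Gamma .
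\]
For a binary Alice this reads $\Gamma_{01}\leq1/p_c\leq\Gamma_{01}+1$.

To prove the second part we compare Eve with a fictitious observer whose slices are products, as in \cite{GA,GGK,PGR}. The comparison is by conditional variances. This is the $\chi^2$ form of the less noisy order \cite{MP}, and a similar use of second moments appears in \cite{SBE}. Observers who learn a subset of the alphabet were used for symmetric sources in \cite{MS}. Our contribution is a construction of the observer for an arbitrary distribution. Each slice of $P$ is cut into pairs of rows, and Lemma 3 is used to complete each pair to a product.

For a non-negative weight $\mu$ and a real function $h$ on a finite set, define
\[
V(\mu,h)=\min_{r\in\mathbb R}\sum_s\mu(s)(h(s)-r)^2 .
\]
This is the mass of $\mu$ times the variance of $h$. It is nondecreasing in $\mu$, and it vanishes if $\mu$ is supported on one point.

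\head{Lemma 4.} If $\mu=\mu_1+\dots+\mu_d$ with $d\geq2$ and all $\mu_a\geq0$, then $V(\mu,h)\leq\sum_{a<a'}V(\mu_a+\mu_{a'},h)$.

\head{Proof:} Let $m_a$ be the mass of $\mu_a$, let $h_a$ be the mean of $h$ under it, and put $m=\sum_am_a$. Omitting fractions with $m_am_{a'}=0$, the law of total variance gives
\begin{align*}
V(\mu,h)&=\sum_aV(\mu_a,h)+\sum_{a<a'}\frac{m_am_{a'}}{m}(h_a-h_{a'})^2,\\
V(\mu_a+\mu_{a'},h)&=V(\mu_a,h)+V(\mu_{a'},h)+\frac{m_am_{a'}}{m_a+m_{a'}}(h_a-h_{a'})^2 .
\end{align*}
Sum the second line over pairs and use $m_a+m_{a'}\leq m$. \done

\head{Lemma 5.} Suppose that $p(\|\Gamma\|+d-1)\leq1$, and let $Q_z$ be the slices of $P^{[p]}$. There are finitely many products $R_j$ with $\sum_jR_j=\sum_zQ_z$ such that, for all functions $w(a,b)\geq0$ and $h(a,b)$,
\begin{equation}\label{compare}
\sum_zV(wQ_z,h)\leq\sum_jV(wR_j,h).
\end{equation}
Here $wQ_z$ and $wR_j$ are entrywise multiples.

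\head{Proof:} Apply the Perron--Frobenius theorem to each irreducible block of $\Gamma$. This gives a strictly positive vector $\psi$ with $\Gamma\psi\leq\|\Gamma\|\psi$. For each unordered pair $\{a,a'\}$, fix an order and take $(t_e)$ from Lemma 3 with $\gamma=\Gamma_{aa'}$. For $e\in\mathcal E_{aa'}$ put
\[
t_{aa'}(e)=t_e\,\psi_{a'}/\psi_a,\qquad t_{a'a}(e)=1/t_{aa'}(e),
\]
and for other $e$ set both numbers to zero. By (\ref{dual}), every ordered pair of distinct letters satisfies
\begin{equation}\label{load}
\sum_et_{aa'}(e)P(a',b,e)\leq\Gamma_{aa'}\frac{\psi_{a'}}{\psi_a}P(a,b).
\end{equation}

For $j=(e,\{a,a'\})$ let $R_j$ vanish outside rows $a$ and $a'$, and put
\begin{equation}\label{piece}
\begin{split}
R_j(a,b)&=p\,[P(a,b,e)+t_{aa'}(e)P(a',b,e)],\\
R_j(a',b)&=p\,[P(a',b,e)+t_{a'a}(e)P(a,b,e)].
\end{split}
\end{equation}
If $e\in\mathcal E_{aa'}$, the first row is $t_{aa'}(e)$ times the second. Otherwise at most one row is non-zero. In both cases $R_j$ is a product. By (\ref{load}), the total weight which these matrices put on $(a,b)$ is at most
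\[
p\sum_{a'\neq a}\Big(1+\Gamma_{aa'}\frac{\psi_{a'}}{\psi_a}\Big)P(a,b)\leq p\,(d-1+\|\Gamma\|)P(a,b)\leq P(a,b).
\]
We make up the difference with matrices that have one non-zero entry. Then $\sum_jR_j=\sum_zQ_z$.

The leaked symbols contribute nothing to the left side of (\ref{compare}), which therefore equals $\sum_eV(wpP_e,h)$. Apply Lemma 4 to the rows of $wpP_e$. The restriction of $pP_e$ to rows $a$ and $a'$ is entrywise at most $R_{(e,\{a,a'\})}$, so (\ref{compare}) follows from the monotonicity of $V$. \done

\head{Proof of Theorem 1.} Suppose that $p\Gamma_{aa'}>1$. Then (\ref{gamma}) fails with $\gamma=1/p$ for some $\beta,\beta'$. Let Alice output $0$ on $a$ and $1$ on $a'$, and let Bob use $\beta_0=\beta$ and $\beta_1=\beta'$. The filtered version of $P^{[p]}$ satisfies (\ref{aff}), and the first part follows.

For the second part, fix a transcript. Each message and output depends only on the data of one party, on that party's private randomness, and on earlier messages. Hence the weight of $(\mathbf a,\mathbf b,\mathbf z,x,y)$, jointly with this transcript, has the form
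\[
D(x,\mathbf a)\,G(y,\mathbf b)\prod_{i=1}^NQ_{z_i}(a_i,b_i)
\]
with $D,G\geq0$. Rescale $D$ so that the total is one. For $0\leq k\leq N$ define
\[
W_k=\sum_{j_1,\dots,j_k}\ \sum_{z_{k+1},\dots,z_N}V\Big(DG\prod_{i\leq k}R_{j_i}(a_i,b_i)\prod_{i>k}Q_{z_i}(a_i,b_i),\ x+y\Big),
\]
where $V$ is taken on the set of all $(\mathbf a,\mathbf b,x,y)$. The left side of (\ref{var}) is $W_0$.

We claim that $W_{k-1}\leq W_k$. Fix the summation indices at all positions other than $k$, and let $\omega$ be the product of $DG$ and the factors at those positions. Let $\omega_{ab}$ be the restriction of $\omega$ to $a_k=a$, $b_k=b$. Denote its mass by $w(a,b)$ and the mean of $x+y$ under it by $h(a,b)$, chosen arbitrarily if the mass is zero. For any non-negative matrix $M$ placed at position $k$, the law of total variance gives
\[
V(\omega M,x+y)=\sum_{a,b}M(a,b)\,V(\omega_{ab},x+y)+V(wM,h).
\]
The first term is linear in $M$, so its sum over $M=Q_z$ equals its sum over $M=R_j$. The sums of the second term are compared by (\ref{compare}). This proves the claim.

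In each term of $W_N$ the weight is a function of $(x,\mathbf a)$ times a function of $(y,\mathbf b)$. Under such a weight $x$ and $y$ are independent, so $x+y$ and $x-y$ have the same variance. Bounding the latter by the second moment, and summing over $j_1,\dots,j_N$, gives $W_N\leq\Ex(x-y)^2$. This proves (\ref{var}).

Finally, suppose that $P^{[p]}$ were distillable, and let $x,y\in\{1,-1\}$ encode the first bits of the two keys. Averaged over transcripts, the left side of (\ref{var}) would tend to $4$ and the right side to $0$, which is impossible. \done

\section{Private correlations and bound information}\label{seccons}

If Eve is decoupled in $P$, then $P^{[p]}$ is the erasure source of \cite{MW,GGK}: she learns either both letters or nothing. In this case Theorem 1 can be written in terms of $\Lambda$.

\head{Corollary 1.} Let Eve be decoupled, let $P(a,b)>0$ for all $a,b$, and put $\Lambda=\Lambda[P]$. Then
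\[
\frac{1-\Lambda}{d-1}\leq p_c\leq\frac{1-\Lambda}{\Lambda}
\]
whenever $a$ and $b$ are not independent.

\head{Proof:} The ratios $P(a,\beta)/P(a',\beta)$ and $P(a',\beta')/P(a,\beta')$ are largest on single letters. Hence
\[
\max\Gamma=\max_{a,a',b,b'}\sqrt{\frac{P(a,b)P(a',b')}{P(a,b')P(a',b)}}>1 .
\]
Theorem 4 of \cite{JM} states that this maximum equals $\Lambda/(1-\Lambda)$. Now use Theorem 1 and $\|\Gamma\|+d-1\leq(d-1)(1+\max\Gamma)$. \done

The upper bound is that of \cite{GGK}, where it is shown to be exact for $d=2$. The lower bound given there is a minimum over cycles of entries, and can be much smaller than ours. For example, take $a,b\in\{0,1,2\}$ with weight $\Theta>1$ when $a\geq b$ and weight $1$ otherwise. The cycle bound is at most $\Theta^{-2/3}$. Here $\max\Gamma=\sqrt\Theta$, so Corollary 1 places $p_c$ between $\Theta^{-1/2}/4$ and $\Theta^{-1/2}$.

When Alice is binary no slice has to be cut, and Eve can simulate the fictitious observer.

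\head{Corollary 2.} Let $d=2$, with arbitrary finite alphabets for Bob and Eve.
\begin{enumerate}
\item If $P$ is not distillable, then $P^{[p]}$ has zero intrinsic information for all $p\leq1/2$.
\item Suppose there is a function $\phi$ such that all weight on pairs with $a\neq\phi(b)$ is exposed. Then $P$ is distillable if $\Gamma_{01}>1$, and has zero intrinsic information otherwise.
\end{enumerate}

\head{Proof:} By the first part of Theorem 1 it is enough to treat $\Gamma_{01}\leq1$. Take $\psi=(1,1)$ in (\ref{piece}). Each $pP_e$ is then completed to a product by adding weight, and by (\ref{load}) the total added at $(a,b)$ is at most $pP(a,b)$. If the exposed weight at each pair covers what is added there, Eve can make the additions herself by randomly relabelling exposed symbols. The remaining exposed slices are products too.

In the first case the leaked weight $(1-p)P(a,b)$ is enough. In the second case take $p=1$. A symbol $e\in\mathcal E_{01}$ occurs with more than one pair, so $P(a',b,e)>0$ forces $a'=\phi(b)$. Weight is therefore added only at pairs with $a\neq\phi(b)$, where all of $P(a,b)$ is exposed. \done

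With three letters the situation changes. The following family is a reweighting of one considered in \cite{GW}.

\head{Corollary 3.} Let $a,b\in\mathbb Z_3$ and $0<v<1/4$. Let $P$ have one slice $P_\perp$ equal to the identity matrix, exposed weight $1/v$ on each pair $(a,a+1)$, and exposed weight $v$ on each pair $(a,a-1)$. Then $P^{[p]}$ has bound information for all $v<p\leq1/4$.

\head{Proof:} For $a'=a+1$ the left side of (\ref{gamma}) is $\sqrt{\beta(a)\beta'(a')}$, while $P(a,\beta')\geq\beta'(a')/v$ and $P(a',\beta)\geq v\beta(a)$. Thus $\max\Gamma\leq1$ and $\|\Gamma\|\leq2$. By Theorem 1 there is no key for $p\leq1/4$.

Suppose that Eve can process $P^{[p]}$ into product slices $R_j$, sending $\perp$ to $j$ with probability $r_j$. Since $R_j$ is a product,
\[
\prod_aR_j(a,a-1)=\prod_aR_j(a,a)\geq(pr_j)^3 .
\]
The inequality of arithmetic and geometric means gives $\sum_aR_j(a,a-1)\geq3pr_j$. Summing over $j$ gives $v\geq p$. So the intrinsic information is positive for $p>v$. \done

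\section{The limits of single-copy conditions}\label{secsharp}

Three short examples show the role of each term in Theorem 1. In the first two, $\theta>0$ is a small parameter.

{\it The largest entry can be exact.} Give both parties $d$ letters. For each pair $\{a,a'\}$, let one symbol of Eve have weight $1$ on $(a,a)$ and on $(a',a')$. Put exposed weight $\theta$ on every off-diagonal pair. Then $\Gamma_{aa'}=1/\theta$. If $p\leq\theta$, Eve can complete each of these slices of $P^{[p]}$ to a product by adding exposed weight $p$ at $(a,a')$ and $(a',a)$. Hence $1/p_c=\max\Gamma$.

{\it The eigenvalue is needed.} Let $d=2k$, and divide each honest alphabet into sides $0$ and $1$ with $k$ letters each. For every $a_0,b_0$ on side $0$ and $a_1,b_1$ on side $1$, let one symbol of Eve have weight $1$ on $(a_0,b_0)$ and on $(a_1,b_1)$. Put exposed weight $\theta$ on every pair from opposite sides. By the Cauchy--Schwarz inequality, $\Gamma_{aa'}=k/\theta$ for letters on opposite sides, and the other entries are zero. So $\|\Gamma\|=k^2/\theta$. If the parties output their sides, (\ref{aff}) becomes $pk^4>\theta k^2$. Hence $1/p_c\geq\|\Gamma\|$, and $p_c(\|\Gamma\|+d-1)\to1$ as $\theta\to0$.

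{\it The additive term is needed.} Let $a$ be a fair bit, and obtain $b$ and $e$ from it by independent flips with probabilities $1/4$ and $\nu\in(0,1/2)$. Then $\Gamma_{01}=6\sqrt{\nu(1-\nu)}$ is arbitrarily small, but $K[P]\geq H(b|e)-H(b|a)>0$. So for $d=2$ the term $d-1$ cannot be replaced by a smaller constant.

In the second example the gap closes if Alice may group her letters, as she may in \cite{GGK}. One might hope that this always reduces the gap to a constant. It does not. Call a filter {\it disjoint} if $\alpha_0\alpha_1=0$ or $\beta_0\beta_1=0$ identically. This includes every filter which assigns disjoint sets of letters to the two outputs.

\head{Theorem 2.} For infinitely many $d$ there is a distribution $P$, with $d$ letters for each honest party, such that no disjoint filter on one copy of $P$ satisfies (\ref{aff}), and yet $P^{[p]}$ is distillable whenever $3d^{-1/16}\leq p\leq1$.

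\vspace{.3cm}
The construction uses points and lines in a finite plane and is given in Appendix \ref{appB}. A filter on two copies detects the key.

\section{Rates and distances for binary distributions}\label{secrate}

We now return to the hypothesis of \cite{JM} and determine, up to a constant, the rate which it guarantees.

\head{Theorem 3.} If $P$ is binary and $\lambda=\lambda[P]>1/2$, then
\[
K[P]\geq\frac{(2\lambda-1)^2}{64}.
\]
For every $\lambda\in(1/2,1]$ there is a binary $P$ with secret-bit fraction $\lambda$ and $K[P]\leq(2\lambda-1)^2$.

\vspace{.3cm}
For a general distribution, a filtering operation which succeeds with probability $\pi$ and reaches $\lambda>1/2$ therefore gives rate at least $\pi(2\lambda-1)^2/64$. The proof, in Appendix \ref{appA}, uses Maurer's parity-check protocol. The same protocol was shown in \cite{JMR} to obey a quadratic law in the satellite model.

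Inequality (\ref{var}) also suggests a sufficient condition, which gives a bound in variational distance.

\head{Theorem 4.} A finite distribution is distillable if there are real functions $f(a)$ and $g(b)$ with
\begin{equation}\label{varsuff}
\Ex\Var(f+g\,|\,e)>\Ex(f-g)^2 .
\end{equation}
In particular, a normalized binary $P$ is distillable if
\[
\Delta=\frac12\sum_{a,b,e}\Big|P(a,b,e)-\frac12\delta_{ab}P_E(e)\Big|<\frac25 ,
\]
where $P_E$ is Eve's marginal. There is an undistillable binary distribution with $\Delta=\sqrt2-1$.

\head{Proof:} Normalize $P$, and use the filter $\alpha_0=\exp(\tau f)$, $\alpha_1=\exp(-\tau f)$, $\beta_0=\exp(\tau g)$, $\beta_1=\exp(-\tau g)$. As $\tau\to0$, the two sides of (\ref{aff}) are
\[
1+\frac{\tau^2}2\Ex\Var(f+g\,|\,e)+O(\tau^4)\qquad\mbox{and}\qquad1+\frac{\tau^2}2\Var(f-g)+O(\tau^4).
\]
So (\ref{varsuff}) implies (\ref{aff}) for small $\tau>0$.

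For binary $P$ take $f=(-1)^a$ and $g=(-1)^b$. Let $u$ and $v$ be the probabilities of $00$ and $11$ given $e$, and put $m=\min[u,1/2]+\min[v,1/2]$, so that $\Delta=1-\Ex m$. The left side of (\ref{varsuff}) minus the right side is $4\Ex[2(u+v)-1-(u-v)^2]$. We claim that
\[
2(u+v)-1-(u-v)^2\geq\tfrac52m-\tfrac32 .
\]
The lines $u=1/2$ and $v=1/2$ divide the range of $(u,v)$ into a square and two triangles. On each piece the difference of the two sides is concave, so it is enough to check the vertices. At $(0,0)$, $(\frac12,0)$, $(\frac12,\frac12)$ and $(1,0)$ the difference is $\frac12$, $0$, $0$ and $\frac14$, and the other vertices follow by symmetry. The right side of the claim has mean $1-\frac52\Delta$, which is positive if $\Delta<2/5$.

Finally, let $a$ and $b$ be independent, each equal to $0$ with probability $1/\sqrt2$, and let $e$ be constant. Then $K[P]=0$ and $\Delta=1-\frac12-(1-1/\sqrt2)^2=\sqrt2-1$. \done

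The theorem applies to the output of any protocol, with the transcript included in $e$. Thus no protocol, on any number of copies of an undistillable distribution, produces a pair of bits with $\Delta<2/5$.

\section{Conclusion}

The condition $\Lambda>1/2$ certifies key from one copy but says nothing when it fails. Failure of the test $\max\Gamma>1$ does have a consequence: for every finite distribution, no key can then be distilled once the probability of escaping leakage is at most $1/(2(d-1))$. When the test succeeds with a finite value, it determines the critical probability within the factor $2(d-1)$. We have also found the optimal order of the rate guaranteed by the secret-bit fraction.

Theorem 1 is not an exact characterization of distillability; we obtain one only for the class in the second part of Corollary 2. Three further questions remain. The worst loss of the single-copy criterion with disjoint filters lies between the orders $d^{1/16}$ and $d$, and we do not know the exponent. Theorem 2 does not cover filters in which both parties randomize between their outputs, such as those used in Theorem 4. Finally, the best constant in Theorem 4 lies between $2/5$ and $\sqrt2-1$ and is not determined here.

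\appendices

\section{Proofs of Theorem 3 and Lemma 2}\label{appA}

Let $P$ be binary and normalized, with secret-bit fraction $\lambda$ and error probability $\epsilon=P(0,1)+P(1,0)$. Then $\epsilon\leq1-\lambda$. Assume that $\lambda>\epsilon$, so that $\epsilon<1/2$.

Set aside the weight $\min[P(0,0,e),P(1,1,e)]$ at both $(0,0,e)$ and $(1,1,e)$. This exhibits an event of probability $\lambda$ on which Alice and Bob share a fair bit independent of $e$. We tell Eve whether this event occurs and, when it does not, give her $(a,b)$. This cannot increase the rate. Each sample is now either secret or fully known.

\head{Protocol.} Alice and Bob arrange their samples in pairs and each announces the parity of each pair. If the two parities agree they keep the first sample of the pair; otherwise they discard both. They repeat this step on the survivors $r\geq0$ times in all, and then apply the lower bound in (\ref{standard}).

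\vspace{.3cm}
A survivor is secret if both members of its pair were secret, and is otherwise fully known. It is an error if and only if both members were errors. Put $n=2^r$ and $Z_m=(1-\epsilon)^m+\epsilon^m$. By induction, a final survivor is secret with probability $\lambda^n/Z_n$ and is an error with probability $\epsilon^n/Z_n$. The step from level $m$ to level $2m$ accepts a pair with probability $Z_{2m}/Z_m^2$.

Let $w=(\epsilon/(1-\epsilon))^n$. Products below run over the powers of two less than $n$. Since $Z_1=1$ and $(1-2\epsilon)\prod_mZ_m=(1-\epsilon)^n-\epsilon^n$, the asymptotic number of survivors per original sample is
\[
\frac1n\prod_m\frac{Z_{2m}}{Z_m^2}=\frac{Z_n}{n\prod_mZ_m}=\frac{(1-2\epsilon)(1+w)}{n(1-w)} .
\]
The binary entropy $h_2$ satisfies
\[
(1+w)\,h_2\Big(\frac w{1+w}\Big)=w\log_2\frac1w+(1+w)\log_2(1+w)\leq w\Big(\log_2\frac1w+2\Big)
\]
for $0\leq w\leq1$, by convexity of $(1+w)\log_2(1+w)$. Therefore, whenever the bracket is non-negative,
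\begin{equation}\label{rate}
K[P]\geq\frac{1-2\epsilon}n\left[\Big(\frac\lambda{1-\epsilon}\Big)^n-w\Big(\log_2\frac1w+2\Big)\right].
\end{equation}
The bracket is positive for large $n$. So $\lambda>\epsilon$ implies distillability, as is known from \cite{MW,Hol}.

\head{Proof of Theorem 3.} Put $\delta=2\lambda-1>0$. Then $\lambda>\epsilon$, $1-2\epsilon\geq\delta$ and $\lambda\geq(1+\delta)\sqrt{\epsilon(1-\epsilon)}$. Hence
\[
\Big(\frac\lambda{1-\epsilon}\Big)^n\geq(1+\delta)^n\sqrt w\geq(1+n\delta)\sqrt w .
\]
Choose the least power of two $n$ for which $w\leq1/64$. The function $2^{-s/2}(s+2)$ equals $1$ at $s=6$ and decreases afterwards, so $w(\log_2(1/w)+2)\leq\sqrt w\leq1/8$. If $n=1$ then $K[P]\geq\lambda-h_2(\epsilon)\geq3/8$. If $n>1$, minimality gives $\sqrt w>1/64$, and (\ref{rate}) gives
\[
K[P]\geq(1-2\epsilon)\,\delta\sqrt w\geq\delta^2/64 .
\]

For the second statement, let Eve be decoupled and let $a$ and $b$ be fair bits which agree with probability $\lambda$. Then $K[P]\leq I(a:b)=1-h_2(\lambda)\leq\delta^2$, because $h_2(\lambda)\geq4\lambda(1-\lambda)$. \done

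\head{Proof of Lemma 2.} We use two complementary balanced strings, as in \cite{JM,GGK}. On $2n$ copies of $P'$, each party outputs $0$ on the string $0^n1^n$, outputs $1$ on $1^n0^n$, and otherwise rejects. The total weight of errors is $2[P'(0,1)P'(1,0)]^n$.

Let $F$ be the left side of (\ref{aff}), and let $d_E$ be the size of Eve's alphabet. For a string $\mathbf e$ of length $n$ put
\[
\rho(\mathbf e)=\prod_i\sqrt{P'(0,0,e_i)P'(1,1,e_i)} .
\]
This depends only on the type of $\mathbf e$, that is, on how often each symbol occurs. Its sum over all strings is $F^n$, so its sum over some type class $T$ is at least $F^n/(n+1)^{d_E}$. If Eve sees $(\mathbf e,\mathbf e')\in T\times T$, the outputs $00$ and $11$ both have weight $\rho(\mathbf e)\rho(\mathbf e')$. The numerator of the secret-bit fraction is thus at least $2F^{2n}/(n+1)^{2d_E}$. By (\ref{aff}) this exceeds the weight of errors for large $n$. The filtered distribution then has $\lambda>\epsilon$ and is distillable. \done

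\section{Proof of Theorem 2}\label{appB}

\subsection{Definitions}

Let $q\geq128$ be a power of two, and put
\[
k=q/2,\qquad L=kq,\qquad\eta=2/\sqrt q,\qquad M=(5\eta)^{-1/2}\geq1 .
\]
Split the field $\mathbb F_q$ into two halves, labelled $0$ and $1$. The {\it side} of a point of $\mathbb F_q^2$ is the half containing its first coordinate. The side of a non-vertical line is the half containing its slope. Each side has $L$ points and $L$ lines, and each point lies on $k$ lines of each side. Put $\chi(x,y)=q$ if the point $x$ lies on the line $y$, and $\chi(x,y)=0$ otherwise.

Alice's letters are $(i,x)$ and Bob's are $(i,y)$, where $i\in\{1,2\}$, $x$ is a point and $y$ is a non-vertical line. Thus $d=2q^2$. A letter has the side of its point or line. The distribution $P$ is the sum of three parts.
\begin{enumerate}
\item On letters with $i=1$, one symbol $\perp$ has weight $1$ on every incident pair whose point and line have the same side. A pair from opposite sides has exposed weight $1/M$ if it is incident, and $M$ otherwise.
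\item On letters with $i=2$, there is one symbol for each choice of an incident pair $(x_0,y_0)$ on side $0$ and an incident pair $(x_1,y_1)$ on side $1$. It has weight $1$ on these two pairs. A pair from opposite sides has exposed weight $k^2(\chi(x,y)+5\eta)$.
\item Every pair of letters from the same side, whatever their indices $i$, has additional exposed weight $Lk$.
\end{enumerate}
There are $Lk$ incident pairs on each side, so the weight on any pair which is not exposed is at most $Lk$.

\subsection{A preparatory lemma}

The following is the usual mixing property of points and lines.

\head{Lemma 6.} Let $x$ be a uniform point of one side, and let $y$ be an independent uniform line of the same or the other side. Then $\Ex\chi=1$, and for all real functions $u(x)$ and $v(y)$,
\[
|\Ex[\chi uv]-\Ex u\,\Ex v|\leq\eta\sqrt{\Ex u^2\,\Ex v^2}.
\]

\head{Proof:} The first statement is $q\cdot Lk/L^2=1$. Let $\mathsf N$ be the $q^2\times q^2$ incidence matrix of all points and non-vertical lines, and let $\mathsf J$ be the matrix of ones. Two distinct points lie on one such line if their first coordinates differ, and on none otherwise. Hence
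\[
(\mathsf N-\mathsf J/q)(\mathsf N-\mathsf J/q)^{T}=\mathsf N\mathsf N^T-\mathsf J=q\mathsf I-\mathsf B,
\]
where $\mathsf B$ is the positive semidefinite matrix indicating equal first coordinates. So every submatrix of $\mathsf N-\mathsf J/q$ has norm at most $\sqrt q$. This gives the inequality with the constant $q\sqrt q/L=\eta$. \done

\subsection{One copy}

Fix a disjoint filter. A symbol which occurs with only one pair contributes nothing to the left side of (\ref{aff}). For each other symbol $e$, let $H_e^\sigma$ be the restriction of its slice to side $\sigma$. Let $P^{\sigma\tau}$ be the restriction of the marginal $P(a,b)$ to Alice's side $\sigma$ and Bob's side $\tau$. We show that for all $\sigma,\tau$,
\begin{equation}\label{sides}
\sum_e\sqrt{H_e^\sigma(\alpha_0,\beta_0)H_e^\tau(\alpha_1,\beta_1)}\leq\sqrt{P^{\sigma\tau}(\alpha_0,\beta_1)P^{\tau\sigma}(\alpha_1,\beta_0)} .
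\end{equation}
This is enough. By subadditivity of the square root, the left side of (\ref{aff}) is at most the sum over $\sigma,\tau$ of the left sides of (\ref{sides}). By the Cauchy--Schwarz inequality, the sum of the right sides is at most the right side of (\ref{aff}).

In proving (\ref{sides}), restrict $\alpha_0,\beta_0$ to side $\sigma$ and $\alpha_1,\beta_1$ to side $\tau$. Suppose first that $\sigma=\tau$, and write $|\alpha|$ for the sum of the values of $\alpha$. By the Cauchy--Schwarz inequality, the left side is at most $Lk\sqrt{|\alpha_0||\beta_0||\alpha_1||\beta_1|}$. The third part of $P$ makes the right side at least this large.

Now let $\sigma\neq\tau$. By the Cauchy--Schwarz inequality again, it suffices to prove (\ref{sides}) separately for the first two parts of $P$.

For the first part, square both sides and compare the coefficients of $\alpha_0(x)\beta_0(y)\alpha_1(x')\beta_1(y')$. On the left the coefficient is $1$ if $x\in y$ and $x'\in y'$, and zero otherwise. In the former case we cannot also have both $x\in y'$ and $x'\in y$, since two distinct points do not lie on two distinct lines. So the coefficient on the right is at least $M\cdot M^{-1}=1$.

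For the second part, the inequality is trivial if one of the four functions vanishes identically. Otherwise scale each to have mean one, and put
\[
\Pi=\Ex\sqrt{\alpha_0}\;\Ex\sqrt{\beta_0}\;\Ex\sqrt{\alpha_1}\;\Ex\sqrt{\beta_1}.
\]
Each of these four factors lies in $[0,1]$. By Lemma 6, the left side of (\ref{sides}) is
\[
(Lk)^2\,\Ex[\chi\sqrt{\alpha_0\beta_0}]\;\Ex[\chi\sqrt{\alpha_1\beta_1}]\leq(Lk)^2(\Pi+3\eta).
\]
The right side, divided by $(Lk)^2$, is
\begin{align*}
\sqrt{(\Ex[\chi\alpha_0\beta_1]+5\eta)(\Ex[\chi\alpha_1\beta_0]+5\eta)}
&\geq\sqrt{\Ex[\chi\alpha_0\beta_1]\,\Ex[\chi\alpha_1\beta_0]}+5\eta\\
&\geq\Ex[\chi\sqrt{\alpha_0\beta_1}]\;\Ex[\chi\sqrt{\alpha_1\beta_0}]+5\eta\\
&\geq\Pi-2\eta+5\eta .
\end{align*}
The first step is the Cauchy--Schwarz inequality, and the second is Jensen's inequality with $\Ex\chi=1$. The third uses Lemma 6 and the bound $(s-\eta)_+(t-\eta)_+\geq st-2\eta$ for $s,t\in[0,1]$. This proves (\ref{sides}).

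\subsection{Two copies}

Take two copies of $P^{[p]}$. Alice accepts if her letters are $(1,x)$ and $(2,x)$, in this order and with the same point $x$, and outputs the side of $x$. Bob does the same with his lines.

The second part of $P$ has $(Lk)^2$ symbols which are not exposed. Each of them, preceded by $\perp$ on the first copy, has weight $p^2$ on the output $00$ and weight $p^2$ on the output $11$. The left side of (\ref{aff}) is therefore at least $p^2(Lk)^2$.

The weight of the output $01$ is the sum, over points on side $0$ and lines on side $1$, of the product of the exposed weights in the first two parts. The first weight is $1/M$ wherever $\chi\neq0$, and is never more than $M$. So this sum is at most
\[
(Lk)^2\Big(\frac1M+5\eta M\Big)=2\sqrt{10}\,q^{-1/4}(Lk)^2 ,
\]
and the same holds for the output $10$. If $p\geq3d^{-1/16}$, then $p^2\geq9\cdot2^{-1/8}q^{-1/4}>2\sqrt{10}\,q^{-1/4}$. Thus (\ref{aff}) holds, and $P^{[p]}$ is distillable by Lemma 2. \done

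\end{document}
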